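# The Critical Decaying Rate with Respect to Frequency for Two-Layer Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear frequency principle (LFP) leads to a variational problem: interpolate the data while minimizing $\int\langle\xi\rangle^\alpha|\mathcal F[h]|^2\,d\xi$. Luo et al. showed that its critical exponent is the input dimension $d$, so that for $\alpha<d$ the interpolant collapses to spikes. We ask what becomes of this limit when the interpolant must be a two-layer network of finite width $m$, with unrestricted weights. For the usual activations we prove that the critical exponent is then $1$ in every dimension. For $1<\alpha<d$ the least energy has order $m^{-(d-\alpha)/(d-1)}$, and at $\alpha=d$ we find its exact asymptotics. The lower bounds come from a Sobolev embedding theorem for sums of $m$ arbitrary ridge functions, whose constant depends on the network only through $m$. We also find the sharp power of $m$ for $L^p$ Sobolev energies, $1<p<\infty$, where four regimes appear.

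## 1 Introduction

Neural networks tend to fit low frequencies first (Xu et al., 2020; Rahaman et al., 2019). For infinitely wide two-layer networks in the linear regime, the LFP model makes this precise: training selects the interpolant of least weighted Fourier energy (Luo et al., 2020). Luo et al. (2021) allowed a general weight $\langle\xi\rangle^\alpha$ and asked how weak the penalty on high frequencies can be. Their problem has a continuous solution for $\alpha>d$. For $\alpha<d$, narrow spikes fit the data at vanishing cost.

That argument uses arbitrary functions as competitors. It is natural to ask whether a two-layer network of finite width can form the spikes. If it cannot, what is its own critical exponent, and how does the value $d$ emerge as the width grows?

In this work we answer these questions without any assumption on the size or separation of the weights. For $\alpha>1$, no two-layer network of fixed width can collapse, whatever its activation. For $\alpha<1$, networks with the usual activations do collapse. In the whole range $1<\alpha\le d$, collapse is therefore an effect of infinite width, and we determine its speed. For example, the least $H^1$ energy of an interpolating ReLU network has order $m^{-(d-2)/(d-1)}$ when $d\ge3$. We also settle the endpoint $\alpha=1$ for ReLU, and we treat non-quadratic energies.

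Section 2 discusses earlier work and Section 3 fixes notation. Section 4 formulates the problem. Sections 5 and 6 state the quadratic and non-quadratic results, and Section 7 concludes. Proofs are in the appendices.

## 2 Related Works

Collapse below the Sobolev threshold is also known in semi-supervised learning (Nadler et al., 2009; El Alaoui et al., 2016). These results do not restrict the interpolant to an architecture.

Approximation by sums of ridge functions is well understood (Petrushev, 1998; Maiorov, 1999; Geuchen et al., 2024), and the scale $m^{1/(d-1)}$ is familiar from that theory. We need a different kind of statement, an inverse inequality satisfied by every network. The Bernstein inequalities of Liu et al. (2026) for shallow ReLU$^k$ networks concern quasi-uniform inner parameters. Konyagin and Kuleshov (2016) study the continuity of ridge sums qualitatively. We know of no earlier Sobolev embedding for ridge sums that is uniform in their directions and profiles.

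Our proofs borrow several ideas.

- Eldan and Shamir (2016) used the fact that a two-layer network, multiplied by a band-limited window, has its spectrum in $m$ tubes. This needs control of the network on all of $\mathbb R^d$, which we do not have.
- Borwein and Erdélyi (2006) proved local Nikolskii inequalities for finite-dimensional shift-invariant spaces on the line. Ostrovskii (2026, Proposition 2.1) built reproducing filters for such spaces of sequences from the Christoffel function. Our filter adapts his construction to an infinite-dimensional space.
- To bound the filter we use the classical link between ridge functions and orthogonal polynomials on a ball (Logan and Shepp, 1975; Petrushev, 1998).
- Our constructions use Maurey's sampling method, as in Barron (1993).

## 3 Notations

Throughout, $d\ge2$, $\alpha>0$, and $\Omega\subset\mathbb R^d$ is bounded and open. The data are distinct points $x_1,\dots,x_n\in\Omega$ with labels $Y=(y_1,\dots,y_n)\ne0$. We write $B(x,r)$ for an open ball, $\omega_d$ for the area of the unit sphere, and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. We set
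$$\hat u(\xi)=\mathcal F[u](\xi)=\int u(x)e^{-2\pi i\xi\cdot x}dx,\qquad \|u\|_{H^{\alpha/2}}^2=\int\langle\xi\rangle^\alpha|\hat u|^2d\xi .$$
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on fixed objects such as $d$, the exponents, $\Omega$ and the data. They never depend on $m$ or on the weights.

For a continuous activation $\sigma$, let
$$\mathcal N_m^\sigma=\Big\{\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j)\Big\}\ \subset\ \mathcal R_m=\Big\{\sum_{j=1}^m g_j(w_j\cdot x):\ |w_j|=1,\ g_j\in C(\mathbb R)\Big\}.$$
We call the elements of $\mathcal R_m$ ridge sums. Each neuron in a ridge sum may have its own activation.

We call $\sigma$ *localizable* (for the given $\alpha$) if some nonzero finite linear combination $g_0$ of functions $\sigma(at+b)$ lies in $H^{\alpha/2}(\mathbb R)$ and decays faster than every power. We call it *smoothly localizable* if $g_0$ can be taken in the Schwartz class. First or second differences show that tanh, sigmoid, softplus, GELU and SiLU are smoothly localizable. B-splines show that ReLU$^k$, $k\ge1$, is localizable for $\alpha<2k+1$.

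## 4 Fourier-domain Variational Problem at Finite Width

### 4.1 Motivation: Spikes and Slabs

A spike of radius $1/R$ has energy of order $R^{\alpha-d}$. A ridge function can be localized only to a slab, and a slab of thickness $1/R$ has energy of order $R^{\alpha-1}$. Averaging $m$ oscillating slabs through one point, in random directions, gives energy of order
$$R^{\alpha-d}+R^{\alpha-1}/m .$$
For $1<\alpha<d$ this is smallest at $R\asymp m^{1/(d-1)}$.

The difficulty is to show that cancellation between large neurons cannot do better. On a bounded domain such cancellation is powerful. Any $m$ pairwise non-parallel directions in a plane, however close together, generate all polynomials of degree less than $m$ on that plane. A network can therefore imitate waves whose directions are far from all of its weights.

### 4.2 Variational Formulation

A nonzero ridge function is not in $L^2(\mathbb R^d)$, so we measure a network through its cheapest extension from $\Omega$:
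$$Q_\alpha[h]=\inf\big\{\|u\|^2_{H^{\alpha/2}}:\ u=h\text{ a.e. on }\Omega\big\}.$$
This is the square of a Hilbert norm.

**Problem 1.** For $\mathcal H=\mathcal N_m^\sigma$ or $\mathcal H=\mathcal R_m$, determine
$$E_\alpha(\mathcal H)=\inf\{Q_\alpha[h]:\ h\in\mathcal H,\ h(x_i)=y_i,\ i=1,\dots,n\}.$$

This is the problem of Luo et al. (2021), with the added constraint that the function be a network on $\Omega$. We call it *trivial* if $E_\alpha(\mathcal H)=0$. Minimizing sequences then tend to zero in $L^2(\Omega)$.

## 5 The Critical Decaying Rate

### 5.1 Subcritical Case: $\alpha<1$

**Theorem 1 (triviality).** Let $\alpha<1$. Then $E_\alpha(\mathcal R_1)=0$. If $\sigma$ is localizable, then $E_\alpha(\mathcal N_m^\sigma)=0$ for all $m\ge k_0n$, where $k_0$ does not depend on the data.

### 5.2 Supercritical Case: $\alpha>1$

Our main tool is a filter that acts locally, leaves the network unchanged, and passes few frequencies.

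**Proposition 1 (reproducing filter).** For any unit vectors $w_1,\dots,w_m$ there is a continuous $\kappa:\mathbb R^d\to[0,1]$ with the following properties, where $C_d$ depends only on $d$.

1. Let $r,\delta>0$, let $L\ge1$ be an integer, and let $u\in L^p(\mathbb R^d)$ with $1\le p\le2$. If $u$ equals a ridge sum $h$ with these directions a.e. on $B(x_0,\delta+2rL)$, then $\mathcal F^{-1}[\kappa(r\xi)^L\hat u]=h$ on $B(x_0,\delta)$ as distributions.
2. For $R\ge1$, $\int_{|\xi|\le R}\kappa\,d\xi\le C_d\min(R^d,mR)$.
3. For $T\ge1$, the set of directions
$$\Theta_T=\{\xi/|\xi|:\ T/2\le|\xi|\le2T,\ \kappa(\xi)>1-2^{-d-4}\}$$
can be covered by $C_dm$ caps of radius $1/T$.

Define
$$\Lambda_\alpha(m)=\begin{cases}m^{(d-\alpha)/(d-1)},&1<\alpha<d,\\ \log(m+1),&\alpha=d,\\ 1,&\alpha>d.\end{cases}$$

**Theorem 2 (embedding).** Let $\alpha>1$, let $K\subset\Omega$ be compact, and let $0\le\beta<\min(1,\frac{\alpha-1}2)$. Every $h\in\mathcal R_m$ satisfies
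$$\|h\|_{C^\beta(K)}^2\lesssim\Lambda_{\alpha-2\beta}(m)\,Q_\alpha[h],$$
where $C^\beta$ is the Hölder norm and $C^0$ is the sup norm. Consequently, at fixed width, every interpolating sequence of bounded energy has a subsequence converging locally uniformly in $\Omega$ to a continuous interpolant.

**Theorem 3 (least energy).** Let $\alpha>1$. Let $\mathcal H_m$ be $\mathcal R_m$, or $\mathcal N_m^\sigma$ with $\sigma$ localizable. For all large $m$,
$$E_\alpha(\mathcal H_m)\asymp 1/\Lambda_\alpha(m).$$
For $\alpha=d$, more precisely,
$$\lim_{m\to\infty}E_d(\mathcal H_m)\log m=\frac{(d-1)|Y|^2}{\omega_d}.$$

Thus, for $1<\alpha\le d$, width $m$ has the same effect on the order of the least energy as a band limit $m^{1/(d-1)}$. The constant at $\alpha=d$ is independent of the activation, the domain and the positions of the data.

**Remark 1.** The result is specific to one hidden layer. The spike $(1-R\|x-x_i\|_1)_+$ is a ReLU network with two hidden layers and $2d+1$ neurons. Its energy is $O(R^{\alpha-d})$ for $\alpha<3$. Such networks therefore collapse at bounded size whenever $\alpha<\min(d,3)$.

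### 5.3 Critical Case: $\alpha=1$

At the endpoint, the answer depends on the class of networks.

**Theorem 4 (endpoint).** We have $E_1(\mathcal R_1)=0$. In contrast, for $\sigma=\mathrm{ReLU}^k$ with integer $k\ge1$, we have $E_1(\mathcal N_m^\sigma)\gtrsim m^{-2}$.

For ReLU networks of any sufficiently large finite width, Problem 1 is therefore trivial if and only if $\alpha<1$.

## 6 Non-quadratic Energies

For $1<p<\infty$, let $\|u\|_{H^{s,p}}=\|\mathcal F^{-1}[\langle\xi\rangle^s\hat u]\|_{L^p}$ and
$$Q_{\alpha,p}[h]=\inf\big\{\|u\|_{H^{\alpha/p,p}}^p:\ u=h\text{ a.e. on }\Omega\big\}.$$
Define $E_{\alpha,p}$ as in Problem 1. Without a width constraint, the critical exponent is again $\alpha=d$. For $1<\alpha<d$, set
$$\tau(\alpha,p)=\begin{cases}\dfrac{d-\alpha}{d-1},&1<p\le2,\\[2mm] \dfrac{p(d-\alpha)}{2d-p},&2\le p\le d,\ \alpha\ge p/2,\\[2mm] p-\alpha,&2\le p\le d,\ \alpha\le p/2,\\[1mm] \dfrac{(p-1)(d-\alpha)}{d-1},&p\ge d.\end{cases}$$

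**Theorem 5 (non-quadratic case).** Let $1<p<\infty$. If $\alpha<1$, then $E_{\alpha,p}(\mathcal R_1)=0$. If $1<\alpha<d$, then for every compact $K\subset\Omega$, every $\varepsilon>0$ and every $h\in\mathcal R_m$,
$$\sup_K|h|^p\lesssim m^{\tau(\alpha,p)+\varepsilon}\,Q_{\alpha,p}[h].$$
One may take $\varepsilon=0$ when $p\le2$. The exponent is sharp:
$$E_{\alpha,p}(\mathcal H_m)=m^{-\tau(\alpha,p)+o(1)}\qquad(m\to\infty)$$
for $\mathcal H_m=\mathcal R_m$, and for $\mathcal H_m=\mathcal N_m^\sigma$ with $\sigma$ smoothly localizable.

For $p>2$, an average of $m$ slabs has three sources of energy: the central spike, the region where many slabs overlap, and the region where they are isolated. The regimes record which two of these balance at the best scale.

## 7 Conclusion

For two-layer networks, the critical exponent $d$ of the Fourier-domain variational problem appears only at infinite width. At finite width it is replaced by $1$, and the dimension determines how quickly the least energy decays as neurons are added.

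Our results concern the variational problem with fixed data in the interior of $\Omega$. They make no claim about gradient descent, and the infimum need not be attained within the class of networks. We have not determined the exact order for ReLU at $\alpha=1$, the sharp exponent for ReLU when $p\ne2$, or whether $\varepsilon$ can be removed when $p>2$.

## References

- A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39, 1993.
- P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.
- A. El Alaoui, X. Cheng, A. Ramdas, M. Wainwright and M. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. *COLT*, 2016.
- R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.
- P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.
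- S. V. Konyagin and A. A. Kuleshov. On some properties of finite sums of ridge functions defined on convex subsets of $\mathbb R^n$. *Proc. Steklov Inst. Math.* 293, 2016.
- Y. Liu, T. Mao and J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952, 2026.
- B. F. Logan and L. A. Shepp. Optimal reconstruction of a function from its projections. *Duke Math. J.* 42, 1975.
- T. Luo, Z. Ma, Z.-Q. J. Xu and Y. Zhang. On the exact computation of linear frequency principle dynamics and its generalization. arXiv:2010.08153, 2020.
- T. Luo, Z. Ma, Z. Wang, Z.-Q. J. Xu and Y. Zhang. An upper limit of decaying rate with respect to frequency in linear frequency principle model. arXiv:2105.11675, 2021.
- V. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.
- B. Nadler, N. Srebro and X. Zhou. Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data. *NIPS*, 2009.
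- D. M. Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, version of June 2026.
- P. Petrushev. Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30, 1998.
- N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.
- H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.
- Z.-Q. J. Xu, Y. Zhang, T. Luo, Y. Xiao and Z. Ma. Frequency principle: Fourier analysis sheds light on deep neural networks. *Commun. Comput. Phys.* 28, 2020.

## Appendix A. Lemmas

Let $B$ be the unit ball, and give the complex space $L^2(B)$ the normalized measure $dx/|B|$. Let $\Pi_N$ be the orthogonal projection onto polynomials of degree at most $N$. The first lemma is classical, and the second is the correction step of Luo et al. (2021).

**Lemma 1.** If $f\in L^2(B)$ is a function of $w\cdot x$, then $\Pi_Nf$ is a polynomial in $w\cdot x$ of degree at most $N$.

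*Proof.* Take $w=(1,0,\dots,0)$ and write $x=(t,x')$. Averaging over the slices $t=\text{const}$ is an orthogonal projection $P$. It sends a monomial $t^a(x')^\gamma$ to zero unless all entries of $\gamma$ are even, and in that case to a multiple of $t^a(1-t^2)^{|\gamma|/2}$. So $P$ preserves the range of $\Pi_N$. Being self-adjoint, it commutes with $\Pi_N$, and $\Pi_Nf=\Pi_NPf=P\Pi_Nf$. ∎

**Lemma 2.** Suppose $F(0)=1$ and $|F(x_i-x_l)|\le\epsilon\le1/(2n)$ for $i\ne l$. Then there are $c_i=y_i+O(\epsilon)$ such that $\sum_ic_iF(\cdot-x_i)$ interpolates the data.

*Proof.* The matrix $(F(x_i-x_l))$ is within $n\epsilon\le1/2$ of the identity in operator norm. ∎

**Lemma 3.** If $\sigma$ is localizable, a fixed number $k_0$ of neurons form an even, rapidly decaying $g\in H^{\alpha/2}(\mathbb R)$ with $g(0)=1$ and $\hat g(s)=O(|s|^d)$ at $0$. For $R\ge1$, $|w|=1$ and $z\in\Omega$,
$$Q_\alpha[g(Rw\cdot(x-z))]\lesssim R^{\alpha-1}.\tag{1}$$
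If $w$ is uniform on the sphere, then every bounded, rapidly decaying $f$ satisfies
$$\mathbb E|f(Rw\cdot x)|\lesssim\langle Rx\rangle^{-1}.\tag{2}$$

*Proof.* The $d$-th finite difference of $g_0$ is nonzero, and its Fourier transform is $O(|s|^d)$. Translate it and multiply by a constant so that its value at $0$ is $1$, then take the even part.

For (1), extend the ridge function from $\Omega$ by multiplying it by a fixed smooth cutoff in the variables orthogonal to $w$. Then use $\langle(s,\xi')\rangle\le\langle s\rangle\langle\xi'\rangle$ and scaling.

For (2), use $\mathbb P(|w\cdot x|\le t|x|)\lesssim t$ and $|f(t)|\lesssim\langle t\rangle^{-2}$, and sum over dyadic ranges of $|Rw\cdot x|$. ∎

## Appendix B. Proof of Proposition 1

**1. Construction.** Let $V$ be the closure in $L^2(B)$ of the complex ridge sums with directions $w_1,\dots,w_m$. With $e_\xi(x)=e^{2\pi i\xi\cdot x}$ and $\Pi_V$ the projection onto $V$, put
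$$\kappa(\xi)=\|\Pi_Ve_\xi\|^2,\qquad D(\xi)=\operatorname{dist}(e_\xi,V)=(1-\kappa(\xi))^{1/2}.$$
Then $0\le\kappa\le1$, and $\kappa=1$ on each line $\mathbb Rw_j$. The function $D$ is $2\pi$-Lipschitz.

**2. Reproduction.** For an orthonormal basis $(f_a)$ of $V$, we have $\kappa=\sum_a|\langle e_\xi,f_a\rangle|^2$. Each term is the Fourier transform of an autocorrelation supported in $\overline{B(0,2)}$. The partial sums converge boundedly, so $\mathcal F^{-1}[\kappa]$ is supported there too. Hence $\Phi=\mathcal F^{-1}[\kappa(r\xi)^L]$ is a distribution supported in $\overline{B(0,2rL)}$.

We have $\Phi*e_{sw_j}=e_{sw_j}$ for all real $s$. A continuous $g_j$ is a locally uniform limit of trigonometric sums, so $\Phi*h=h$. By the support of $\Phi$, we have $\Phi*u=\Phi*h$ on $B(x_0,\delta)$. This proves part 1.

**3. Mass.** Let $V_N$ be the span of the functions $(w_j\cdot x)^a$ with $a\le N$. Its dimension is at most $m(N+1)$, and Lemma 1 gives $\Pi_NV\subset V_N$. For $f\in V$,
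$$\langle e_\xi,f\rangle=\langle e_\xi,\Pi_Nf\rangle+\langle e_\xi-\Pi_Ne_\xi,f\rangle .$$
Taking the supremum over unit vectors $f$ gives
$$\kappa(\xi)\le2\|\Pi_{V_N}e_\xi\|^2+2\|e_\xi-\Pi_Ne_\xi\|^2 .$$
Plancherel's theorem, applied to an orthonormal basis of $V_N$, gives $\int_{\mathbb R^d}\|\Pi_{V_N}e_\xi\|^2d\xi=\dim V_N/|B|$.

Choose $N=\lceil4\pi eR\rceil$. For $|\xi|\le R$, Taylor's formula gives
$$\|e_\xi-\Pi_Ne_\xi\|\le\frac{(2\pi R)^{N+1}}{(N+1)!}\le2^{-N}.$$
Thus $\int_{|\xi|\le R}\kappa\lesssim mR+R^d4^{-N}\lesssim mR$. Together with $\kappa\le1$, this proves part 2.

**4. Directions.** Ridge sums with given directions are invariant under dilation. If $f$ is one of them and $0<t\le1$, then $\|e_{t\xi}-f(t\,\cdot)\|\le t^{-d/2}\|e_\xi-f\|$. Therefore
$$D(t\xi)\le t^{-d/2}D(\xi).$$
If $\kappa(\xi)>1-2^{-d-4}$, it follows that $D\le1/4$ on the segment $[\xi/2,\xi]$. By the Lipschitz bound, $\kappa\ge3/4$ on the tube of radius $1/(8\pi)$ around this segment.

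Choose such points $\xi_1,\dots,\xi_J$ in the shell $T/2\le|\xi|\le2T$, with directions forming a maximal $1/T$-separated subset of $\Theta_T$. Each tube has volume $\gtrsim T$ and lies in $B(0,3T)$. The direction of any point of the $i$-th tube is within $O(1/T)$ of that of $\xi_i$, so the tubes have bounded overlap. Part 2 gives $JT\lesssim mT$, which proves part 3. ∎

## Appendix C. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Choose $w$ so that the numbers $w\cdot x_i$ are distinct. Apply Lemma 2 to $F(x)=g(Rw\cdot x)$, with $g$ from Lemma 3 and $R$ large. The interpolant lies in $\mathcal R_1\cap\mathcal N_{k_0n}^\sigma$. By (1), its energy is $O(R^{\alpha-1})\to0$. For the claim about $\mathcal R_1$, take $\sigma=\tanh$. ∎

*Proof of Theorem 2.* Fix $r>0$ with $3r<\operatorname{dist}(K,\Omega^c)$. Let $u\in H^{\alpha/2}$ extend $h$, and let $\kappa$ be the filter for the directions of $h$. By Proposition 1, $v=\mathcal F^{-1}[\kappa(r\xi)\hat u]$ equals $h$ near $K$. Moreover, for $\gamma>1$,
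$$\int\kappa(r\xi)\langle\xi\rangle^{-\gamma}d\xi\lesssim\sum_{R=1,2,4,\dots}R^{-\gamma}\min(R^d,mR)\lesssim\Lambda_\gamma(m).\tag{3}$$
Since $\kappa^2\le\kappa$, the Cauchy–Schwarz inequality gives
$$\|v\|_{C^\beta}\lesssim\int\langle\xi\rangle^\beta\kappa(r\xi)|\hat u|\,d\xi\lesssim\Lambda_{\alpha-2\beta}(m)^{1/2}\|u\|_{H^{\alpha/2}}.$$
Both $v$ and $h$ are continuous, so they agree at every point of $K$. Take the infimum over $u$. The last assertion follows from the Arzelà–Ascoli theorem with some $\beta>0$. ∎

## Appendix D. Proof of Theorem 3

Theorem 2 with $\beta=0$ gives $E_\alpha(\mathcal R_m)\gtrsim1/\Lambda_\alpha(m)$. Since $\mathcal N_m^\sigma\subset\mathcal R_m$, lower bounds need only be proved for $\mathcal R_m$, and upper bounds for $\mathcal N_m^\sigma$.

**1. The mean of a slab.** Let $g$ be as in Lemma 3, let $w$ be uniform on the sphere, and put $G(x)=\mathbb E\,g(w\cdot x)$. As $\alpha>1$, $\hat g$ is integrable. Polar coordinates give
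$$\hat G(\xi)=\frac2{\omega_d}\,\hat g(|\xi|)\,|\xi|^{1-d}.\tag{4}$$
Hence $G\in H^{\alpha/2}(\mathbb R^d)$, and $\|G(R\,\cdot)\|_{H^{\alpha/2}}^2\lesssim R^{\alpha-d}$ for $R\ge1$.

**2. Upper bound for $\alpha\ne d$.** Put $J=\lfloor m/(k_0n)\rfloor$ and $R=J^{1/(d-1)}$. With independent uniform $w_j$, let
$$F(x)=\frac1J\sum_{j=1}^Jg(Rw_j\cdot x).\tag{5}$$
Then $F(0)=1$. By (1) and the variance identity in a Hilbert space,
$$\mathbb E\,Q_\alpha[F(\cdot-x_i)]\lesssim R^{\alpha-d}+R^{\alpha-1}/J\lesssim R^{\alpha-d}.$$
By (2), $\mathbb E|F(x_i-x_l)|\lesssim1/R$ for $i\ne l$. Markov's inequality gives one realization satisfying these finitely many bounds, with larger constants.

For large $m$, Lemma 2 now gives an interpolant in $\mathcal N_m^\sigma$ of energy $O(R^{\alpha-d})$. This is the required bound when $\alpha<d$. When $\alpha>d$, fix one such interpolant and use it for all larger $m$.

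**3. Lower bound for $\alpha=d$.** Let $S(\xi)=\sum_ly_le^{-2\pi i\xi\cdot x_l}$. For fixed $z\ne0$, the mean of $e^{2\pi i\xi\cdot z}$ over $|\xi|=t$ is $O(t^{-1/2})$. Therefore
$$\int_{1\le|\xi|\le R}|\xi|^{-d}|S|^2d\xi=\omega_d|Y|^2\log R+O(1).\tag{6}$$
Let $h\in\mathcal R_m$ interpolate the data, and take $u$ and $\kappa$ as in Appendix C. Then $|Y|^2=\int\kappa(r\xi)\hat u\,\overline S\,d\xi$, so
$$|Y|^4\le\|u\|_{H^{d/2}}^2\int\kappa(r\xi)\langle\xi\rangle^{-d}|S|^2d\xi .$$
Split the integral at $M=m^{1/(d-1)}$. By (6), the inner part is at most $\omega_d|Y|^2\log M+O(1)$. By Proposition 1(2), the outer part is $O(mM^{1-d})=O(1)$. This gives the asserted lower limit.

**4. Upper bound for $\alpha=d$.** Keep $J$ as in Step 2, and now define $R$ by $R^{d-1}\log R=J$. In (5), replace $R$ by independent scales $R_j$ with density $1/(t\log R)$ on $[1,R]$. By (4), the mean $\bar F=\mathbb EF$ satisfies
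$$\mathcal F[\bar F](\xi)=\frac{A(\xi)}{\omega_d|\xi|^d\log R},\qquad A(\xi)=2\int_{|\xi|/R}^{|\xi|}\hat g(s)\,ds .$$
We have $2\int_0^\infty\hat g=1$. Also $\int_0^t|\hat g|\lesssim t^{d+1}$ for $t\le1$, and $\int_t^\infty|\hat g|\lesssim t^{-1/2}$ for $t\ge1$. Thus
$$A(\xi)=\begin{cases}O(|\xi|^{d+1}),&|\xi|\le1,\\ 1+O(|\xi|^{-1/2}+|\xi|/R),&1\le|\xi|\le R,\\ O((R/|\xi|)^{1/2}),&|\xi|\ge R.\end{cases}$$
It follows that $\|\bar F\|_{H^{d/2}}\lesssim1$ and, by (6),
$$\Big\|\sum_iy_i\bar F(\cdot-x_i)\Big\|_{H^{d/2}}^2=\frac{|Y|^2}{\omega_d\log R}+O\big((\log R)^{-2}\big).$$
By (1) and (2), for $i\neq l$,
$$\mathbb E\,Q_d[(F-\bar F)(\cdot-x_i)]\lesssim\frac{\mathbb ER_1^{d-1}}J\lesssim(\log R)^{-2},\qquad\mathbb E|F(x_i-x_l)|\lesssim(\log R)^{-1}.$$
Choose a realization as before and apply Lemma 2. The interpolant satisfies
$$Q_d[h]^{1/2}\le|Y|(\omega_d\log R)^{-1/2}+O(1/\log R).$$
Finally, $\log R\sim(\log m)/(d-1)$. ∎

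## Appendix E. Proof of Theorem 4

**1. Free profiles.** Define $g_R$ by $\hat g_R(s)=\mathbf 1_{\{1\le|s|\le R\}}/(2|s|\log R)$. Then $g_R(0)=1$, $\|g_R\|_{H^{1/2}}^2\lesssim1/\log R$, and $g_R(t)=O(1/\log R)$ for each fixed $t\ne0$. The proof of Theorem 1, with $F(x)=g_R(w\cdot x)$, gives $E_1(\mathcal R_1)=0$.

**2. A square function bound.** Let $h$ be an interpolating ReLU$^k$ network of width $m$, with extension $u\in H^{1/2}$. Let $x_0$ be a data point with nonzero label, and choose $r$ with $B(x_0,3r)\subset\Omega$.

Let $\eta(x)=c(1-|x|^2)_+^q$ have integral $1$, where $q\ge d+2$ and $q+(d-1)/2$ is an integer. Set
$$A(t)=\int h(x_0+tx)\eta(x)\,dx,\qquad0\le t\le r.$$
Let $\psi(\xi)=\xi\cdot\nabla\hat\eta(\xi)$, so that $|\psi(\xi)|\lesssim\min(|\xi|,|\xi|^{-d})$. Proposition 1(1) gives, for $t>0$,
$$tA'(t)=\int\kappa(r\xi)\,\hat u(\xi)\,e^{2\pi i\xi\cdot x_0}\psi(t\xi)\,d\xi .$$
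Proposition 1(2), summed over dyadic shells, gives $\int\kappa(r\xi)\langle\xi\rangle^{-1}|\psi(t\xi)|\,d\xi\lesssim m$ uniformly in $t$. Hence $|tA'(t)|^2\lesssim m\int\langle\xi\rangle|\hat u|^2|\psi(t\xi)|\,d\xi$, and
$$\int_0^r|tA'(t)|^2\frac{dt}t\lesssim m\|u\|_{H^{1/2}}^2.\tag{7}$$

**3. Counting scales.** Each one-dimensional marginal of $\eta$ is the same polynomial $P$ on $[-1,1]$. A nonconstant neuron contributes to $A$ a multiple of $\int_{-1}^1(b+ts)_+^kP(s)\,ds$ for some $b$. On each side of $t=|b|$, this is a Laurent polynomial in $t$ with exponents bounded in terms of $d$, $q$ and $k$. So $(0,r)$ splits into at most $m+1$ intervals, on each of which $f=tA'$ is such a Laurent polynomial with no constant term.

For these $f$ and every interval $I\subset(0,\infty)$,
$$\int_I|f|\frac{dt}t\lesssim\Big(\int_I|f|^2\frac{dt}t\Big)^{1/2}.$$
It suffices to check this for compact $I$. If $I$ has logarithmic length at most $1$, use Cauchy–Schwarz. Otherwise, apply the equivalence of norms on a finite-dimensional space to the subintervals of logarithmic length $1$ at the two ends. This bounds each monomial of $f$, at both ends, by a constant times the right side. Each monomial decays exponentially in $\log t$ away from one end, which proves the claim.

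Summing over the intervals and using (7), we get
$$|h(x_0)|\le|A(r)|+\int_0^r|A'|\,dt\lesssim m\|u\|_{H^{1/2}} .\qquad∎$$

## Appendix F. Proof of Theorem 5

Write $s=\alpha/p$ and $p'=p/(p-1)$. A quantity is *negligible* if it is $O(R^{-N})$ for every $N$. In Steps 1–4, $1<\alpha<d$.

**1. The inequality for $p\le2$.** Take $r$ and $\kappa$ as in Appendix C, and let $u\in H^{s,p}$ extend $h$. The Hölder and Hausdorff–Young inequalities give
$$\sup_K|h|\le\int\kappa(r\xi)|\hat u|\,d\xi\le\Big(\int\kappa(r\xi)\langle\xi\rangle^{-\alpha}d\xi\Big)^{1/p}\|u\|_{H^{s,p}}.$$
Now apply (3).

**2. The exponent for $p>2$.** Define
$$W(m,R)=\min\{R^d,\ (mR)^{p/2},\ m^{p-1}R\}.$$
We claim that
$$\max_{R\ge1}R^{-\alpha}W(m,R)=m^{\tau(\alpha,p)}.\tag{8}$$
Put $R=m^\rho$. We must maximize the concave function $\min\{d\rho,\ p(1+\rho)/2,\ p-1+\rho\}-\alpha\rho$.

If $p\le d$, the minimum has slopes $d$, $p/2$ and $1$, with breaks at $\rho=p/(2d-p)$ and $\rho=1$. The maximum is at the first break if $\alpha\ge p/2$, and at the second otherwise. If $p\ge d$, the middle term can be omitted, and the maximum is at $\rho=(p-1)/(d-1)$. Substitution gives (8).

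**3. Reduction to $O(m)$ sectors.** Let $p>2$ and $Q_{\alpha,p}[h]\le1$. Translate a given point of $K$ to $0$, and fix $\delta>0$ with $3\delta<\operatorname{dist}(K,\Omega^c)$. Multiply $h$ by a smooth cutoff supported in $B(0,3\delta)$. This gives a continuous, compactly supported $u$ with
$$u=h\text{ on }B(0,2\delta),\qquad\|u\|_{H^{s,p}}+\|u\|_2\lesssim1.$$
Take a Littlewood–Paley decomposition $u(0)=\sum_{R=1,2,4,\dots}u_R(0)$. For $R\ge2$ we have $\hat u_R=\psi(\xi/R)\hat u$, with $\psi$ smooth and supported in $1/2\le|\xi|\le2$. Bernstein's inequality gives
$$|u_R(0)|^p\lesssim R^{d-\alpha}.\tag{9}$$
This handles any bounded range of $R$.

Fix a small $\varepsilon>0$. For large $R$, put $L=\lceil R^\varepsilon\rceil$, $r=\delta/(2L)$ and $T=rR\ge1$. Let
$$v=\mathcal F^{-1}[\kappa(r\xi)^L\hat u].$$
Then $v=u$ on $B(0,\delta)$ by Proposition 1(1), and $\|v\|_2\le\|u\|_2$.

Let $(z_\nu)$ be a maximal $1/T$-separated subset of the sphere. Take a smooth partition of unity $(\theta_\nu)$ subordinate to the caps of radius $2/T$ about these points, with derivatives of order $j$ bounded by $O(T^j)$. Put
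$$\Phi_\nu=\mathcal F^{-1}\big[\psi(\xi/R)\,\theta_\nu(\xi/|\xi|)\big].$$
Rescale frequency by $R$ along $z_\nu$ and by $R/T\asymp L$ in the orthogonal directions. The rescaled multipliers form a bounded family in $C_c^\infty$. Hence, for every $N$,
$$|\Phi_\nu(x)|\lesssim RL^{d-1}\big(1+R|x\cdot z_\nu|+L|x|\big)^{-N}.\tag{10}$$
Let $\Phi$ be the sum of those $\Phi_\nu$ whose caps meet $\Theta_T$. By Proposition 1(3), it has $O(m)$ terms. Let $\Phi'$ be the sum of the others. Then
$$u_R(0)=\Phi*u(0)+\Phi'*v(0)+\Phi'*(u-v)(0).$$
The second term is negligible, because $\kappa(r\xi)^L\le(1-2^{-d-4})^L$ wherever $\mathcal F[\Phi']\ne0$. There are $O(T^{d-1})$ caps in all, so by (10) the $L^1$ and $L^2$ norms of $\Phi$ and $\Phi'$ outside $B(0,\delta)$ are negligible. Since $u-v$ vanishes on that ball, the third term is negligible too.

**4. The inequality for $p>2$.** By (10) and Plancherel's theorem,
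$$\|\Phi\|_1\lesssim m,\qquad\|\Phi\|_2^2\lesssim mRL^{d-1}.$$
Interpolating between these bounds gives $\|\Phi\|_{p'}^p\le\|\Phi\|_1^{p-2}\|\Phi\|_2^2\lesssim m^{p-1}RL^{d-1}$. Hölder's inequality on $B(0,\delta)$, together with the negligible tail, also gives $\|\Phi\|_{p'}^p\lesssim(mRL^{d-1})^{p/2}$.

The spectrum of $\Phi$ lies in $R/2\le|\xi|\le2R$, so $|\Phi*u(0)|\lesssim R^{-s}\|\Phi\|_{p'}\|u\|_{H^{s,p}}$. Put $C=1+p(d-1)/2$ and take $\varepsilon$ so small that $\alpha-C\varepsilon>1$. Combining these estimates with (9) and (8) gives
$$|u_R(0)|^p\lesssim R^{-\alpha}L^{p(d-1)/2}\,W(m,R)\lesssim R^{-\varepsilon}\,m^{\tau(\alpha-C\varepsilon,\,p)}.$$
Take $p$-th roots and sum over dyadic $R$. Since $\tau$ is continuous and $\varepsilon$ is arbitrary, the inequality follows. Together with Step 1, this gives the lower bounds on $E_{\alpha,p}$.

**5. Test functions.** Let $g$ be real and even, with $g(0)=1$ and $\hat g\in C_c^\infty(\mathbb R\setminus\{0\})$. By (4), $G$ is then a Schwartz function. We use convex combinations
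$$F(x)=\sum_{j=1}^J\lambda_j\,g(Rw_j\cdot x),\qquad F(0)=1.$$
Fix a band-limited Schwartz function $\eta$ with no zero on a closed ball containing all the sets $\Omega-x_i$. The spectrum of $\eta F$ lies in a ball of radius $O(R)$. Applying Bernstein's inequality, and multiplying by a test function equal to $1/\eta$ on that closed ball, gives
$$Q_{\alpha,p}[F(\cdot-x_i)]\lesssim R^\alpha\|\eta F\|_p^p.\tag{11}$$
For $J=1$ the right side is $O(R^{\alpha-1})$. The claim for $\alpha<1$ follows as in Theorem 1. From now on, $1<\alpha<d$.

**6. Sharpness for $p\le2$.** Polynomials of degree at most $N$ on the sphere form a space of dimension $O(N^{d-1})$. By Carathéodory's theorem, there is a convex quadrature rule $(\lambda_j,w_j)$ with $J=O(N^{d-1})$ nodes that averages them exactly.

Take $N=\lceil C'R\rceil$ with $C'$ large. On the range of $Rw\cdot x$, for $x$ in a fixed ball, the band-limited function $g$ differs from its Taylor polynomial of degree $N$ by $O(2^{-N})$. The same holds for each fixed derivative. The rule is exact on that polynomial, so $F-G(R\,\cdot)$ is negligible in every $C^k$ norm on the ball.

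Thus $Q_{\alpha,p}[F(\cdot-x_i)]\lesssim R^{\alpha-d}$, and $F(x_i-x_l)\to0$ for $i\ne l$. Lemma 2 with $R\asymp m^{1/(d-1)}$ gives $E_{\alpha,p}(\mathcal R_m)\lesssim m^{-\tau(\alpha,p)}$.

**7. Sharpness for $p>2$.** Use the random sum (5) with $J=\lfloor m/n\rfloor$, and let $R=m^\rho$ be the maximizer from Step 2. Rosenthal's inequality states that i.i.d. variables $Z_j$ satisfy
$$\mathbb E\Big|\frac1J\sum_j(Z_j-\mathbb EZ_j)\Big|^p\le C_p\Big[\big(\mathbb EZ_1^2/J\big)^{p/2}+J^{1-p}\,\mathbb E|Z_1|^p\Big].$$
With (2), it gives
$$\mathbb E|F(x)|^p\lesssim|G(Rx)|^p+\big(J\langle Rx\rangle\big)^{-p/2}+J^{1-p}\langle Rx\rangle^{-1}.$$
For $\gamma>0$ and $R\ge2$ we have $\int|\eta|^p\langle Rx\rangle^{-\gamma}dx\lesssim R^{-\gamma}+R^{-d}\log R$. Hence
$$\mathbb E\|\eta F\|_p^p\lesssim\frac{\log R}{W(m,R)}.$$
Also $\mathbb E|F(x_i-x_l)|\lesssim1/R$ for $i\ne l$. Markov's inequality, Lemma 2, (11) and (8) now give $E_{\alpha,p}(\mathcal R_m)\lesssim m^{-\tau(\alpha,p)}\log m$.

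**8. A fixed activation.** Let $g_0$ be the Schwartz function in the definition of smooth localizability. Choose $g$ in Step 5 with $\hat g$ supported where $\hat g_0\ne0$. Then $g=c*g_0$ for a real Schwartz function $c$.

Replace the integral $\int c(y)g_0(t-y)\,dy$ by its Riemann sum with step $R^{-\varepsilon}$, restricted to $|y|\le R^\varepsilon$. By Poisson summation and the decay of $c$, the error is negligible in every $C^k(\mathbb R)$ norm. The sum uses $O(R^{2\varepsilon})$ neurons.

After renormalizing so that $F(0)=1$, Steps 6 and 7 therefore give networks with activation $\sigma$ and the same energy bounds, with the width multiplied by $O(R^{2\varepsilon})$. Since $R$ is comparable to a fixed power of $m$ and $\varepsilon$ is arbitrary, $E_{\alpha,p}(\mathcal N_m^\sigma)\le m^{-\tau(\alpha,p)+o(1)}$. ∎
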